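# Most Hypothesis Classes Remain Unlearnable in Bounded Space under Random Access

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that may return to its examples can learn a class $\mathcal H$ from $O(\log|\mathcal H|)$ of them, with hardly more than $|\mathcal H|$ memory states, by trying the hypotheses in turn. This takes about $|\mathcal H|$ steps. We ask how much memory is needed to be faster.

The known lower bounds for space bounded learning decay with the number of passes, and parities become easy once many passes are allowed. Counting does not help either, because learners far outnumber classes.

We prove a lower bound against general branching programs, which read their examples adaptively and as often as they like. For almost every class over a domain $\mathcal X$, a learner with slightly fewer than $|\mathcal H|\sqrt{|\mathcal X|}$ memory states needs $|\mathcal H|^{\Omega(1)}$ steps. Over large domains the bound is tight: with $S$ bits of memory the optimal time is $\Theta(|\mathcal H|/S)$, for $S$ up to about $\frac12\log|\mathcal X|$. The method also gives an exponential communication–space tradeoff for a total Boolean function. The proof replaces counting by a de Finetti argument applied to the learner's transition tables.

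**Keywords:** Bounded space, Branching program, Random access, Random hypothesis class, Time-space tradeoff, Communication complexity

## 1. Introduction

### 1.1. Space Bounded Learning with Random Access

Let $\mathcal H$ be a finite class of hypotheses $h:\mathcal X\to\{\pm1\}$. A learner receives labeled examples $(x_i,h(x_i))$, where the $x_i$ are uniform and independent, and has to approximate $h$. Most work on space bounded learning assumes that each example is seen once. Here the sample stays in read-only storage. In each step the learner reads one example of its choice, and we charge only for the memory that it carries between steps.

Two simple learners mark the range of the problem:

- *Little memory:* Check the hypotheses in turn against the same $O(\log|\mathcal H|)$ examples. Up to logarithmic factors, this uses $|\mathcal H|$ memory states and $|\mathcal H|$ steps.
- *Little time:* Copy those examples into memory. This uses $O(\log|\mathcal H|)$ steps and $|\mathcal X|^{O(\log|\mathcal H|)}$ memory states.

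Examples are therefore never scarce, and the resource that trades against memory is time. We call a class *unlearnable* under a memory bound if $|\mathcal H|^{\Omega(1)}$ steps are needed.

Moshkovitz and Moshkovitz (2017) proved that mixing classes are unlearnable in one pass. They deduced that almost every class with $n$ hypotheses and $n$ examples is unlearnable with $n^{1.25-s}$ memory states, for any constant $s>0$. They also observed that counting cannot prove this, since a learner with $|\mathcal H|$ states already has a longer description than the class.

Under random access neither mixing nor counting is available. Counting fails for the same reason as before. Mixing fails because parities are mixing, and yet they can be learned with $n^{1+o(1)}$ states in $n^{o(1)}$ steps (Section 8.2). So it is unclear whether a typical class is hard at all when its examples can be read again.

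### 1.2. This Work

We show that it is. We use the multiway branching programs of Borodin and Cook (1982).

**Definition 1 (Learner)** *A* program *with $m\ge1$ examples, time $T\ge m$ and $\Lambda$ memory states has $T+1$ layers of $\Lambda$ vertices each. Every vertex outside the last layer is marked with a position $i\in[m]$, and has one edge to the next layer for each element of $\mathcal X\times\{\pm1\}$. A run starts at the first vertex of the first layer. At a vertex marked $i$ it follows the edge of the $i$-th labeled example.*

*A* learner *is a program whose final vertices are marked with functions $\mathcal X\to\{\pm1\}$. It* learns *$\mathcal H$ if, for a uniformly random target $h\in\mathcal H$ and a random sample, with probability at least $1/3$ its output agrees with $h$ on at least $3/4$ of $\mathcal X$.*

The program may depend arbitrarily on the class. The clock, the example being read and all computation within a step are free. Lower bounds extend to randomized learners by fixing their coins. We identify a class with its $|\mathcal H|\times|\mathcal X|$ sign matrix, and fractions of classes are fractions of these matrices.

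**Theorem 2 (Main theorem)** *There is a constant $c>0$ such that the following holds for all sizes $|\mathcal H|\ge2$ and $|\mathcal X|$, and all $\Lambda\ge|\mathcal H|$. For all but an $e^{-\Lambda}$ fraction of the classes, every learner with $\Lambda$ memory states that learns the class has time*

$$T\ \ge\ c\cdot\min\left\{\frac{|\mathcal H|}{\log\Lambda},\ \ \frac{1}{\sqrt{\log\Lambda}}\left(\frac{|\mathcal H|\sqrt{|\mathcal X|}}{\Lambda}\right)^{1/3}\right\}.$$

Thus almost every $n\times n$ class requires $n^{s/3-o(1)}$ steps with $n^{1.5-s}$ memory states, for $0<s\le1/2$. For larger domains the first term is the minimum, and it is optimal.

**Theorem 3 (Tight tradeoff)** *Let $S$ be an integer with*

$$20\log|\mathcal H|\ \le\ S\ \le\ \min\left\{\tfrac12\log|\mathcal X|-2\log|\mathcal H|,\ \ |\mathcal H|/\log|\mathcal H|\right\}.$$

*For all but an $O(1/|\mathcal H|)$ fraction of the classes, the least time in which the class can be learned with $2^S$ memory states is $\Theta(|\mathcal H|/S)$. This time is attained by cycling through $O(\log|\mathcal H|)$ examples, and also by one pass over fresh examples.*

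In this range random access saves at most a constant factor in time. For instance, take examples of $\ell$ bits and $2^{\log^2\ell}$ hypotheses. With $O(\ell\log^2\ell)$ bits of memory, $O(\log^2\ell)$ steps suffice. With $0.49\ell$ bits, the number of steps is superpolynomial in $\ell$.

In Section 8.3 we apply the method to two-party communication. For every small $\delta>0$ we obtain a total Boolean function of two $n$-bit inputs that is computable in space $\delta n+O(1)$. Yet it requires $\Omega(2^{\delta n})$ bits of communication even in space $(1/2-2\delta)n$.

The results have two limitations. First, the memory bound is about $\log|\mathcal H|+\frac12\log|\mathcal X|$ bits. We do not know whether the one-pass bound of $\Omega(\log|\mathcal H|\log|\mathcal X|)$ bits survives random access.

Second, the hard classes are not explicit. If $\mathrm{NP}\subseteq\mathrm L/\mathrm{poly}$, then for every polynomial-time evaluable class a consistent hypothesis can be found bit by bit, in polynomial time and with logarithmic extra space. So a polynomial-time evaluable class that behaves like the instance above would separate NP from L/poly.

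### 1.3. Previous Work

Shamir (2014) and Steinhardt et al. (2016) raised the question of memory–sample tradeoffs, and Raz (2016) answered it for parities. General one-pass bounds were then given by Moshkovitz and Moshkovitz (2017, 2018), Raz (2017), Beame et al. (2018) and Garg et al. (2018).

Garg et al. (2019) treated two passes, and Lyu et al. (2023) any constant number. Zhang (2027) showed that learning $\ell$-bit parities in $P$ passes takes $\Theta(\ell+\ell^2/P)$ bits. After $\ell$ passes this is of the order of the length of the answer.

Bounds derived from communication complexity, such as those of Dagan and Shamir (2018), also allow several passes. With noiseless labels, however, $O(\log|\mathcal H|\log|\mathcal X|)$ bits of communication always suffice. Hence such a reduction cannot force more steps than that. To our knowledge, Theorem 2 is the first bound for noiseless learning that exceeds this limit while giving the learner random access and enough memory for its answer.

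### 1.4. Related Work

- **Branching programs.** Time–space lower bounds for explicit decision problems exceed the input length by only polylogarithmic factors; see Beame et al. (2003). Theorem 5 below gives a superpolynomial bound for a non-explicit decision problem.
- **Space bounded communication.** The tradeoffs of Beame et al. (1994) and Klauck (2004), and the superlinear bounds of Brody et al. (2013), concern functions with many output bits. Arunachalam and Podder (2021) compare the models. We know of no earlier Boolean function that is computable by two-way protocols within a space bound that includes the clock, but only with superlinear communication.
- **Hardness condensation.** Shrinking a hard instance while keeping its hardness is the idea behind the supercritical tradeoffs of Razborov (2016) for proofs, and of Göös et al. (2025) and de Rezende et al. (2025) for monotone circuits. We use this idea for unrestricted programs.
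- **Subsampling.** A random induced subinstance of a dense constraint satisfaction problem has nearly the same optimum as the whole instance (Goldreich et al., 1998; Alon et al., 2003). Our starting point is that designing a learner is such a problem, with one variable for each example.

### 1.5. Proof Outline

An example $x$ determines a *column* $u_x=(h(x))_{h\in\mathcal H}$ of the class. It also determines a *table* $A_x$, which lists the edges of the program that belong to $x$. A run depends on the unlabeled examples only through their tables. A table has length $a\approx\Lambda T$, which exceeds the length of a column, so it can hold information about the columns of other examples. We show that this information is of little use. In this outline we ignore powers of $T$ and $\log\Lambda$.

**Independent tables.** Suppose that the column–table pairs of the sample were independent, and that the columns were missing far fewer than $|\mathcal H|$ bits of entropy. A run would then be a protocol among players who each hold a nearly random string of $|\mathcal H|$ bits. Such players need about $|\mathcal H|$ bits of communication to detect the target.

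**Revealing tables.** The pairs are not independent, but in a random order they are exchangeable. We reveal the pairs of at most $s$ examples outside the sample. This lowers the total correlation within the sample to $a/s$. The revealed tables carry $sa$ bits about the remaining columns, and by symmetry each column loses only $sa/|\mathcal X|$ bits.

**Revealing runs.** The remaining correlation may still be large. We remove its effect by revealing runs of the program on the sample. Conditioning on a run preserves independence. As a result, whenever a run distinguishes the true distribution from a product distribution, revealing it lowers the correlation. About $a/s$ runs suffice.

The total loss of entropy is about $sa/|\mathcal X|+a/s$. For $s\approx\sqrt{|\mathcal X|}$ it is much smaller than $|\mathcal H|$ as long as $a\ll|\mathcal H|\sqrt{|\mathcal X|}$.

## 2. Preliminaries

We write $R=|\mathcal H|$ and $K=|\mathcal X|$, and identify $\mathcal X$ with $[K]$. All random variables have finite ranges. Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms, while $\log$ has base two. Pinsker's inequality bounds the total variation distance between $P$ and $Q$ by $\sqrt{\mathrm{KL}(P\|Q)/2}$.

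### 2.1. Deficiency

The *deficiency* of a random variable $Y$ with values in $\Omega$, given $Z$, is

$$\operatorname{def}(Y|Z)=\ln|\Omega|-H(Y|Z)\ \ge 0.$$

**Claim 1** *The following hold.*

1. *$\operatorname{def}(Y_1,\dots,Y_k|Z)\ge\sum_i\operatorname{def}(Y_i|Z)$, with equality if the $Y_i$ are independent given $Z$.*
2. *If $W$ takes at most $e^a$ values, then $\operatorname{def}(Y|Z)\le\operatorname{def}(Y|Z,W)\le\operatorname{def}(Y|Z)+a$.*
3. *$\operatorname{def}(Y_2|Y_1)\le\operatorname{def}(Y_1,Y_2)$.*
4. *If $Y\in\{\pm1\}$, then $\operatorname{def}(Y|Z)\ge\frac12\mathbb E\big[\mathbb E[Y|Z]^2\big]$.*

**Proof** The first item is subadditivity of entropy. The second is $0\le I(Y;W|Z)\le a$. The third is the chain rule together with $\operatorname{def}(Y_1)\ge0$. For the fourth, a sign with mean $\beta$ has distance $|\beta|/2$ from a uniform sign, and Pinsker's inequality applies for each value of $Z$. ■

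### 2.2. Total Correlation

The *total correlation* of $V=(V_1,\dots,V_m)$ given $Z$ is

$$\mathrm{TC}(V|Z)=\sum_iH(V_i|Z)-H(V|Z).$$

We write $\mathrm{TC}(P)$ for the total correlation of a tuple with distribution $P$.

**Claim 2** *If $P$ has marginals $P_1,\dots,P_m$, then for every product distribution $Q=Q_1\times\dots\times Q_m$,*

$$\mathrm{KL}(P\|Q)=\mathrm{TC}(P)+\sum_i\mathrm{KL}(P_i\|Q_i).$$

**Proof** Take the expectation under $P$ of $\ln\frac{P}{Q}=\ln\frac{P}{\prod_iP_i}+\sum_i\ln\frac{P_i}{Q_i}$. ■

## 3. Skeletons and Tables

We prove the lower bound for a task that is easier than learning.

**Definition 4 (Tester)** *A* tester *is a program whose final vertices are marked "accept" or "reject". Its* advantage *is its acceptance probability when the labels come from a uniformly random $h\in\mathcal H$, minus its acceptance probability when the labels are independent uniform signs. In both cases the unlabeled examples are independent and uniform.*

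Fix $m,T,\Lambda$ with $\Lambda\ge2$ and $m\le\min\{T,\Lambda\}$, and put

$$C=T\ln\Lambda,\qquad a=2\Lambda C.$$

A program has at most $\Lambda^T=e^C$ paths, where a path is the sequence of vertices of a run.

The *skeleton* $G$ of a tester consists of the marks on its vertices. The *table* $A_x$ gives, for each non-final vertex and each label $b$, the endpoint of the edge $(x,b)$. There are $\Lambda^{2\Lambda T}=e^a$ possible tables, and at most $m^{\Lambda T}2^\Lambda\le e^a$ possible skeletons.

Consider a skeleton $G$ and a tuple $V=(V_1,\dots,V_m)$, in which $V_i=(v_i,B_i)$ consists of a vector $v_i\in\{\pm1\}^{\mathcal H}$ and a table $B_i$. For $b\in\{\pm1\}^m$, let $\operatorname{path}(b)$ be the path obtained by using table $B_i$ and label $b_i$ at every vertex marked $i$. Write $v(h)=(v_1(h),\dots,v_m(h))$, and define

$$\operatorname{adv}(G,V)=\Pr_h[\operatorname{path}(v(h))\text{ accepts}]-\Pr_b[\operatorname{path}(b)\text{ accepts}],$$

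where $h$ and $b$ are uniform. The advantage of a tester is the mean of $\operatorname{adv}(G,V)$ when $V_i=(u_{x_i},A_{x_i})$ for independent uniform $x_1,\dots,x_m$.

**Claim 3** *Fix $G$ and a path $\tau$. The event $\operatorname{path}(b)=\tau$ is an intersection of $m$ events, the $i$-th of which depends only on $(B_i,b_i)$.*

**Proof** The $i$-th event says that $B_i$ and $b_i$ send every vertex of $\tau$ that is marked $i$ to the next vertex of $\tau$. ■

## 4. Independent Tables Have Small Advantage

The next claim is a variant of the communication bounds for finding a biased coordinate (Shamir, 2014; Braverman et al., 2016). We need a version that tolerates nonuniform inputs, so we prove it directly.

**Claim 4** *Fix $G$. If $V_1,\dots,V_m$ are independent and $\Delta=\sum_i\operatorname{def}(v_i)$, then*

$$\mathbb E\operatorname{adv}(G,V)\le3\sqrt{2(\Delta+C)/R}.$$

**Proof** Let $b$ be uniform and independent of $V$. Define

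$$\tau=\operatorname{path}(b),\qquad y_i=b_iv_i\in\{\pm1\}^{\mathcal H},\qquad \beta_{i,h}=\mathbb E[y_i(h)\,|\,\tau],\qquad\gamma_h=\sum_i\mathbb E\beta_{i,h}^2 .$$

The $y_i$ are independent, and $\operatorname{def}(y_i)\le\operatorname{def}(y_i|b_i)=\operatorname{def}(v_i)$. By Claim 1, $\operatorname{def}(y_1,\dots,y_m|\tau)\le\Delta+C$. Applying items 1 and 4 of that claim to the $mR$ signs $y_i(h)$ gives

$$\sum_h\gamma_h\le2(\Delta+C).\tag{1}$$

Fix $h$ and abbreviate $\beta_i=\beta_{i,h}$. The distribution of $(V,v(h))$ has density $\prod_i(1+y_i(h))$ with respect to the distribution of $(V,b)$. By Claim 3, the pairs $(V_i,b_i)$ remain independent given $\tau$. Therefore the distribution of $\operatorname{path}(v(h))$ has density $\prod_i(1+\beta_i)$ with respect to that of $\tau$. The total variation distance between the two is

$$d_h=\mathbb E\Big(1-\prod_i(1+\beta_i)\Big)_+ .$$

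For any numbers $\beta_i\in[-1,1]$,

$$\Big(1-\prod_i(1+\beta_i)\Big)_+\le\Big|\sum_i\beta_i\Big|+4\sum_i\beta_i^2 .\tag{2}$$

Indeed, if some $\beta_i<-1/2$, then the right side exceeds $1$. Otherwise $\ln(1+\beta_i)\ge\beta_i-\beta_i^2$ for all $i$, so the product is at least $1+\sum_i\beta_i-\sum_i\beta_i^2$.

For $i\ne j$, conditional independence gives $\mathbb E[\beta_i\beta_j]=\mathbb E[y_i(h)y_j(h)]=0$. Hence $\mathbb E(\sum_i\beta_i)^2=\gamma_h$, and (2) yields

$$d_h\le\min\{1,\sqrt{\gamma_h}+4\gamma_h\}\le3\sqrt{\gamma_h}.$$

The expected advantage is at most the average of $d_h$ over $h$. The claim follows from (1) and Jensen's inequality. ■

## 5. Revealing Tables

We now let the tables depend arbitrarily on the whole class. The bound on total correlation below uses the conditioning argument known as correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012), which also proves de Finetti theorems (Brandão and Harrow, 2013). We must in addition show that the conditioning leaves the sampled columns with most of their entropy.

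The claim uses nothing about tables except how many there are, and in it $a$ may be any positive number.

**Claim 5** *Let $\Omega$ be finite, and let $\mathcal E\subseteq\Omega^K$ have density at least $e^{-a}$. Suppose that every $U=(u_1,\dots,u_K)\in\mathcal E$ is assigned objects $G,A_1,\dots,A_K$. Assume that $G$ comes from a fixed set of size at most $e^a$, and that all the $A_x$ come from another such set.*

*Draw $U$ uniformly from $\mathcal E$, and independently draw a uniform ordering $x_1,\dots,x_K$ of $[K]$. Put $V_i=(v_i,B_i)=(u_{x_i},A_{x_i})$. For all positive integers $m,s$ with $m+s\le K/2$, there is a random variable $Z$ that determines $G$ and satisfies*

$$\mathrm{TC}(V_1,\dots,V_m|Z)\le\frac{m^2a}{s},\qquad \operatorname{def}(v_1,\dots,v_m|Z)\le\frac{4msa}{K}.$$

**Proof** Permuting the $V_i$ does not change the distribution of $(G,V_1,\dots,V_K)$. We refer to this as symmetry. Write $Y_j=(G,V_1,\dots,V_j)$.

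We begin with the deficiency. Given the ordering, $(v_1,\dots,v_K)$ is uniform on a set of density at least $e^{-a}$. So $\operatorname{def}(v_1,\dots,v_K)\le a$, and hence $\operatorname{def}(v_{j+1},\dots,v_K|v_1,\dots,v_j)\le a$. Conditioning also on the $j+1$ objects $G,B_1,\dots,B_j$ gives

$$\operatorname{def}(v_{j+1},\dots,v_K|Y_j)\le(j+2)a.$$

Suppose that $j+\ell\le K/2$. Then these $K-j$ variables contain at least $K/(2\ell)$ disjoint groups of size $\ell$. By symmetry, all groups have the same deficiency given $Y_j$. By item 1 of Claim 1,

$$\operatorname{def}(v_{j+1},\dots,v_{j+\ell}|Y_j)\le\frac{2\ell(j+2)a}{K}.\tag{3}$$

We turn to the correlation. Let $\phi(j)=H(V_{j+1}|Y_j)$. Clearly $\phi(j)\le\ln|\Omega|+a$. For $j\le s+m-2$, inequality (3) with $\ell=1$ gives

$$\phi(j)\ge H(v_{j+1}|Y_j)\ge\ln|\Omega|-a.$$

Thus any two values of $\phi$ in this range differ by at most $2a$. By symmetry and the chain rule,

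$$\mathrm{TC}(V_{j+1},\dots,V_{j+m}|Y_j)=\sum_{i=0}^{m-1}\big(\phi(j)-\phi(j+i)\big).$$

For each $i<m$, the sum over $j$ telescopes:

$$\sum_{j=0}^{s-1}\big(\phi(j)-\phi(j+i)\big)=\sum_{k=0}^{i-1}\big(\phi(k)-\phi(k+s)\big)\le2ia.$$

Summing over $i$, we find $j<s$ with $\mathrm{TC}(V_{j+1},\dots,V_{j+m}|Y_j)\le m^2a/s$. For the same $j$, inequality (3) with $\ell=m$ bounds the deficiency by $2m(s+1)a/K\le4msa/K$. By symmetry, $Z=(G,V_{m+1},\dots,V_{m+j})$ has both properties. ■

## 6. Revealing Runs

Claims 4 and 5 alone give a bound of about $\sqrt{RK}$ memory states, if $s$ is chosen so that the total correlation is below a small constant. To reach $R\sqrt K$ we have to tolerate a total correlation that is nearly as large as $R$.

**Claim 6** *Let $V=(V_1,\dots,V_m)$ and $Z$ have any joint distribution, where $Z$ determines the skeleton $G$. Put $D=\mathrm{TC}(V|Z)$ and $\Delta=\operatorname{def}(v_1,\dots,v_m|Z)$. For every integer $p\ge1$,*

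$$\mathbb E\operatorname{adv}(G,V)\le\sqrt{2D/p}+3\sqrt{(2\Delta+6pC)/R}.$$

**Proof** A *probe* draws a fresh uniform pair $\xi=(h,b)$ and returns $W=(\xi,\omega)$, where

$$\omega=\big(v(h),\ \operatorname{path}(v(h)),\ \operatorname{path}(b)\big).$$

We use three properties of probes.

1. The outcome $\omega$ takes at most $2^me^{2C}\le e^{3C}$ values.
2. Given $G$ and $\xi$, the set of tuples $V$ that produce a given $\omega$ is a product set. Indeed, $\omega$ fixes each $v_i(h)$. The labels of both runs are then fixed, and Claim 3 applies to each run.
3. Given $G$, there is a function $g$ with $|g|\le1$ whose mean over a probe of $V$ is $\operatorname{adv}(G,V)$. It is the difference of the two acceptance indicators.

Apply independent probes $W_1,\dots,W_p$ to the same $V$, and let $Z_j=(Z,W_1,\dots,W_j)$. For a value $z$ of $Z_j$, let $P_z$ be the conditional distribution of $V$, and let $Q_z$ be the product of its marginals. Let $P_z^W$ and $Q_z^W$ be the distributions of a probe applied to a tuple drawn from $P_z$ and from $Q_z$. Define

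$$\kappa_j=\mathbb E_z\,\mathrm{KL}(P_z^W\|Q_z^W).$$

The probe is generated from $V$ in the same way under both distributions. The chain rule for relative entropy therefore gives

$$\mathrm{TC}(P_z)=\mathrm{KL}(P_z\|Q_z)=\mathrm{KL}(P_z^W\|Q_z^W)+\mathbb E_{w\sim P_z^W}\,\mathrm{KL}\big(P_z(\cdot|w)\,\|\,Q_z(\cdot|w)\big).$$

All terms are finite, since the support of $Q_z$ contains that of $P_z$. By property 2, $Q_z(\cdot|w)$ is a product distribution. By Claim 2, the last divergence is then at least $\mathrm{TC}(P_z(\cdot|w))$. Averaging over $z$,

$$\mathrm{TC}(V|Z_j)\ge\kappa_j+\mathrm{TC}(V|Z_{j+1}).$$

Total correlation is nonnegative, so some $j\le p-1$ has $\kappa_j\le D/p$. Fix this $j$. By property 3 and the inequalities of Pinsker and Jensen,

$$\mathbb E\operatorname{adv}(G,V)\le\sqrt{2D/p}+\mathbb E_z\,\mathbb E_{V\sim Q_z}\operatorname{adv}(G,V).\tag{4}$$

Let $\Delta_z$ be the sum of the deficiencies of $v_1,\dots,v_m$ under $Q_z$. The pairs $\xi$ are independent of $(Z,V)$, so conditioning on them does not change the deficiency. By property 1 and Claim 1,

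$$\mathbb E_z\Delta_z=\sum_i\operatorname{def}(v_i|Z_j)\le\operatorname{def}(v_1,\dots,v_m|Z_j)\le\Delta+3(p-1)C.$$

Apply Claim 4 to each $Q_z$ and use Jensen's inequality. The last term of (4) is then at most $3\sqrt{2(\Delta+3pC)/R}$. ■

## 7. Combining Revealed Tables and Revealed Runs

**Claim 7** *Let $s,p$ be positive integers with $m+s\le K/2$. For all but an $e^{-a}$ fraction of the classes, every tester with $m$ examples, time $T$ and $\Lambda$ memory states has advantage at most*

$$\frac{m^2}{K}+\sqrt{\frac{2m^2a}{sp}}+3\sqrt{\frac{8msa/K+6pC}{R}}.\tag{5}$$

**Proof** Let $\mathcal E$ be the set of classes that have a tester with larger advantage, and choose one such tester for each. Suppose that $\mathcal E$ has density more than $e^{-a}$. Apply Claim 5 with $\Omega=\{\pm1\}^{\mathcal H}$ to the skeletons and tables of these testers. Then apply Claim 6 to the resulting $Z$.

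This bounds $\mathbb E\operatorname{adv}(G,V)$ by the last two terms of (5). The expectation is over a uniform class in $\mathcal E$ and a uniform tuple of $m$ *distinct* examples. Independent examples fail to be distinct with probability at most $m^2/K$, and $\operatorname{adv}\le1$ always holds. So the average advantage of the chosen testers is at most (5), a contradiction. ■

### 7.1. Choosing Parameters

**Theorem 5** *Let $0<\epsilon\le1/2$, $\Lambda\ge|\mathcal H|\ge2$ and $1\le m\le T$. Suppose that*

$$T\ln\Lambda\le\epsilon^2|\mathcal H|\qquad\text{and}\qquad 8\,(mT\ln\Lambda)^{3/2}\,\Lambda\le\epsilon^3|\mathcal H|\sqrt{|\mathcal X|}.$$

*Then for all but an $e^{-\Lambda}$ fraction of the classes, every tester with $m$ examples, time $T$ and $\Lambda$ memory states has advantage at most $11\epsilon$.*

**Proof** The first condition gives $m\le T\le R\le\Lambda$, as Section 3 requires. Since $C\ge\ln2$, we also have $a\ge\Lambda\ge R$. Choose

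$$p=\left\lfloor\frac{\epsilon^2R}{C}\right\rfloor,\qquad s=\left\lceil\frac{m^2a}{\epsilon^2p}\right\rceil .$$

Then $p\ge1$ and $\epsilon^2R/(2C)\le p\le R\le a$. It follows that

$$m\le s\le\frac{2m^2a}{\epsilon^2p}\le\frac{4m^2aC}{\epsilon^4R}.$$

Substituting $a=2\Lambda C$ and using the square of the second condition,

$$\frac{4msa}{K}\le\frac{64\,m^3C^3\Lambda^2}{\epsilon^4RK}\le\epsilon^2R.$$

As $a\ge R$, this implies $ms\le\epsilon^2K/4$. Hence $m+s\le K/2$ and $m^2/K\le\epsilon^2/4$. So Claim 7 applies, and (5) is at most

$$\epsilon^2/4+\sqrt2\,\epsilon+3\sqrt8\,\epsilon\le11\epsilon.$$

The exceptional fraction is at most $e^{-a}\le e^{-\Lambda}$. ■

**Proof (of Theorem 2)** Given a learner with time $T$, build a tester that runs it, reads four additional examples, and accepts if the output function is correct on all four. The tester has time $T+4$ and $\Lambda+1$ states, where the extra state records a mistake. Its advantage is at least

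$$\frac13\Big(\frac34\Big)^4-\frac1{16}=\frac{11}{256}.$$

Take $\epsilon=1/300$, so that $11\epsilon<11/256$, and let

$$T^*=\left\lfloor\min\left\{\frac{\epsilon^2R}{\ln(\Lambda+1)},\ \ \frac{\epsilon}{2\sqrt{\ln(\Lambda+1)}}\Big(\frac{R\sqrt K}{\Lambda+1}\Big)^{1/3}\right\}\right\rfloor.$$

If $T^*\ge1$, then Theorem 5 applies to testers with $T^*$ examples, time $T^*$ and $\Lambda+1$ states. Shorter testers can be padded to these parameters. So outside an $e^{-\Lambda}$ fraction of the classes, every learner that learns the class has $T+4\ge T^*+1$. This inequality also holds when $T^*=0$. Since $5T\ge T+4$, the theorem follows. ■

## 8. Applications

### 8.1. The Optimal Time for a Random Class

To match the lower bound we test $\Theta(S)$ new hypotheses in every step. Few hypotheses survive many tests, so the set of survivors has a short description.

**Proof (of Theorem 3)** Put $\Lambda=2^S$. Then $\Lambda\ge R$ and $R\sqrt K/\Lambda\ge R^3$, so Theorem 2 gives $T\ge cR/S$.

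For the upper bound let

$$k=\lceil2\log R\rceil,\qquad w=\lfloor S/18\rfloor,\qquad T=\lceil R/w\rceil+k-1.$$

Then $T=O(R/S)$ and $T\le3R$. Choose any $m$ with $k\le m\le T$, and read the $m$ examples cyclically.

Split $\mathcal H$ into $\lceil R/w\rceil$ blocks of at most $w$ hypotheses. Block $j$ is tested in steps $j,\dots,j+k-1$, and after step $t$ in this range its hypotheses have *age* $t-j+1$. The state is the set of hypotheses under test that have passed all their tests so far. The *weight* of the state is the sum of their ages. If a survivor reaches age $k$, the learner enters an absorbing state that outputs it. Otherwise, if the weight exceeds $L=7w+3k$, the learner enters an absorbing failure state.

We first count the states. In each layer, at most $w$ hypotheses have any given age. So the number of sets of weight at most $L$ is at most

$$2^L\prod_{g\ge1}(1+2^{-g})^w\le2^Le^w.$$

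Including the $R+1$ absorbing states, there are at most $2^{9w+3k+1}\le2^S$ states.

Now draw the class, the target and the sample at random. Since $K\ge R^4$, the examples are distinct except with probability $O(1/R^2)$. Condition on distinct examples and on the target's row. Each other hypothesis survives to age $g\le k$ with probability $2^{-g}$, independently of the rest. The probability that one of them reaches age $k$ is at most $R2^{-k}\le1/R$.

At any fixed step, the total weight $Y$ of the survivors other than the target satisfies

$$\mathbb E\,2^{Y/2}\le\prod_{g\ge1}(1+2^{-g/2})^w\le e^{(1+\sqrt2)w}\le2^{3.5w}.$$

Hence $\Pr[Y>7w+2k]\le2^{-k}\le R^{-2}$. The target adds at most $k$ to the weight. By a union bound over the steps, the learner outputs the target except with probability $O(1/R)$. By Markov's inequality, it learns all but an $O(1/R)$ fraction of the classes. The choices $m=k$ and $m=T$ give the two learners in the statement. ■

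### 8.2. Mixing Does Not Suffice

We record the standard observation used in the introduction. It shows that no pseudorandomness condition satisfied by parities can imply the conclusion of Theorem 2.

**Proposition 6** *Parities on $\ell$ bits, for which $|\mathcal H|=|\mathcal X|=n=2^\ell$, can be learned with $n^{1+o(1)}$ memory states in time $n^{o(1)}$.*

**Proof** With probability $1-o(1)$, a sample of $2\ell$ examples is a linear system over $\mathbb F_2$ with a unique solution. Bit $j$ of the solution is zero exactly when the system stays solvable after column $j$ is deleted. This is a comparison of two ranks.

Rank is in $\mathrm{NC}^2$ (Mulmuley, 1987). It is therefore computable from read-only input in space $O(\log^2\ell)$ and time $2^{O(\log^2\ell)}$. The learner finds the bits one at a time and stores them in $\ell$ additional bits. ■

### 8.3. Communication with Bounded Space

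In a *protocol with space $S$ and communication $t$*, Alice and Bob alternately send one bit for $t$ rounds, and each keeps an $S$-bit state. The speaker's new state and outgoing bit are arbitrary functions of the speaker's input and state, the round number, and the last bit received. The last bit sent is the output. This is the model of Brody et al. (2013) with a free clock.

The next theorem turns a communication lower bound under the uniform distribution, for inputs of any length, into a tradeoff for inputs of length $O(S+\log t)$.

**Theorem 7** *There is a constant $c>0$ with the following property. Let $S,t\ge1$ satisfy $t(S+1)2^S\le c\,2^{n/2}$. Let $\Omega$ be finite and $f:\Omega\times\Omega\to\{0,1\}$. Suppose that no protocol with communication $t$, of any space, computes $f$ on uniform inputs with probability $0.6$.*

*Draw independent uniform $u_x\in\Omega$ for $x\in\{0,1\}^n$, and define $F(x,y)=f(u_x,u_y)$. With probability at least $1-e^{-2^S}$, no protocol with space $S$ and communication $t$ computes $F$ on uniform inputs with probability $2/3$.*

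**Proof** Let $K=2^n$. Let the table $A_x$ describe the behavior of both parties on input $x$. It has at most $t2^{S+1}$ entries, each with $2^{S+1}$ possible values. So there are at most $e^a$ tables, where now $a=t(S+1)2^{S+1}\le2c\sqrt K$. In particular $K$ is large when $c$ is small.

Suppose that the choices of $(u_x)$ that admit a protocol have density more than $e^{-2^S}\ge e^{-a}$, and fix a protocol for each. Apply Claim 5 with constant $G$, $m=2$ and $s=\lfloor\sqrt K\rfloor$. We obtain $Z$ with

$$\mathrm{TC}(V_1,V_2|Z)+\operatorname{def}(v_1,v_2|Z)\le16a/\sqrt K\le32c.$$

Running the tables $B_1$ and $B_2$ against each other outputs $f(v_1,v_2)$ with probability at least $2/3-1/K$.

Let $P_z$ be the distribution of $(V_1,V_2)$ given $Z=z$. Define a product distribution $Q_z$ as follows. Draw $v_1,v_2$ uniformly and independently. Then draw each $B_i$ independently from its conditional distribution given $v_i$ and $Z=z$, choosing arbitrarily where this is undefined. By Claims 1 and 2, $\mathbb E_z\mathrm{KL}(P_z\|Q_z)\le32c$. By Pinsker's inequality, the average success probability under $Q_z$ is at least

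$$2/3-1/K-4\sqrt c\ \ge\ 0.6,$$

provided $c$ is small enough.

This describes a randomized protocol for $f$ with communication $t$. The parties draw $z$ publicly, and each draws a table privately from its own input. Fixing the coins contradicts the assumption on $f$. ■

**Corollary 8** *For every $0<\delta<1/6$ and all large $n$, there is a function $F:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ such that:*

1. *$F$ has a protocol with space $n$ and communication $2n$.*
2. *$F$ has a protocol with space $\delta n+O(1)$, including the clock, and communication $O(2^{\delta n})$.*
3. *Every protocol for $F$ with space at most $(1/2-2\delta)n$ and error at most $1/3$, even with public coins, has communication $\Omega(2^{\delta n})$.*

**Proof** Let $f$ be the inner product modulo $2$ on $r=\lceil2^{\delta n}\rceil$ bits, and define $F$ as in Theorem 7. For the first item, Alice sends $x$. For the second, Alice sends $u_x$ bit by bit and Bob keeps a running sum.

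For the third, Lindsey's lemma says that the entries $(-1)^{f}$ in any rectangle sum to at most $2^{3r/2}$ in absolute value. So a protocol with communication $t=\lfloor r/2\rfloor-3$ computes $f$ on uniform inputs with probability at most $\frac12+\frac12\,2^{t-r/2}<0.6$. With $S=\lfloor(1/2-2\delta)n\rfloor$, the condition of Theorem 7 holds for large $n$. Take $F$ that satisfies its conclusion. Shorter protocols can be padded, and public coins can be fixed. ■
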